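# Learning to Optimize Can Fail: An Exponential Lower Bound for Imitating WMMSE on a Designed Rayleigh Fading Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** A popular way to speed up wireless power control is to train a deep neural network (DNN) to reproduce the output of the WMMSE algorithm. Sun et al. proved that $T$ iterations can be approximated by a DNN of size polynomial in $T$, and found that far smaller DNNs work well in experiments. We show that this saving is impossible in general, even on average over Rayleigh fading.

We design a $K$-user path-loss profile whose dynamic range, in decibels, is polynomial in $K$. On it, we run WMMSE in exact arithmetic, with unit weights and from full power, for any fixed number $T$ of iterations beyond a threshold $2^{\Theta(K)}$. WMMSE then attains a $1-o(1)$ fraction of the optimal expected sum-rate, which is of order $\log K$. Now take any DNN with at most $2^{cK}$ ReLU, binary, product or quotient units, of any depth and with any real weights, where $c>0$ is an absolute constant. Up to $o(1)$ in mean squared error, it predicts the powers of the users that carry this rate no better than the all-zero output. If it minimizes the population mean squared error, its expected sum-rate tends to zero. In terms of $T$, imitation on this family needs $T/(\log T)^{O(1)}$ units, which matches the cost of running WMMSE up to polylogarithmic factors.

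## I. Introduction

Sum-rate maximization over an interference channel is NP-hard [3], and iterative methods such as WMMSE [2] are the usual way to obtain good power allocations. Sun, Chen, Shi, Hong, Fu and Sidiropoulos [1] proposed to replace the iteration by a DNN, trained on WMMSE outputs with the mean squared error (MSE) as its loss. They asked which algorithms can be learned in this way, and with how many layers and neurons.

Their Theorem 2 gives an upper bound. On a set of admissible channels, $T$ iterations for $K$ users can be approximated with $O(T^2K^2)$ ReLU and binary units, up to logarithmic factors in the channel parameters and the accuracy. That network copies the iterations one by one, so it saves no work. The approach is useful only if a much smaller network can skip to the answer for most channels. This is plausible: WMMSE never decreases the sum-rate, its labels are often nearly binary, and random fading should avoid delicate instances.

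Later work introduced direct training on the sum-rate [4], graph networks [5] and unfolded networks [6]. Song et al. [7] compared supervised with unsupervised training. They showed advantages of supervision when the labels are good and the network fits the training sample exactly. We ask whether a small network can fit the labels over the channel distribution at all.

Lower bounds obtained by counting oscillations are due to Telgarsky [8], and were extended to iterates of chaotic interval maps in [9], [10]. In those works the chaotic map is given. Here the algorithm is fixed and monotone, and every channel gain is random. The chaos must therefore be transient, last exponentially long, and survive the fading. Driving a system that has a Lyapunov function by a hierarchical clock is an idea we take from the work of Šíma and Orponen on symmetric Hopfield networks [12]. Alternating between two registers goes back to Branicky [13]. We also use sign-pattern counting as in [11] and a Lasota–Yorke type estimate [14]. All the forms we need are proved below.

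**Contributions.** Our results concern one designed family of path-loss profiles, exact arithmetic, and a fixed iteration count that is exponential in $K$. In this setting we prove three things.

First, imitating WMMSE with constant average error requires $2^{\Omega(K)}$ units. The bound uses no complexity assumption and is tight in $T$ up to polylogarithmic factors.

Second, below this size an MSE-optimal network has vanishing sum-rate. This happens although the labels are nearly optimal, and although a constant policy is nearly optimal too.

Third, the proof shows that in logarithmic coordinates WMMSE is itself a programmable recurrent ReLU network, in which fading perturbs the biases but leaves the slopes unchanged.

**Notation.** We write $[y]_+=\max(y,0)$. Logarithms are natural unless a base is shown, and $|\cdot|$ denotes the Lebesgue measure of a set. Single points count as intervals. The parameter $n$ is large, and all implied constants are absolute.

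## II. Preliminaries

### A. System Model

There are $K$ single-antenna pairs. The power gain from transmitter $k$ to receiver $j$ is
$$g_{jk}=|h_{jk}|^2=\gamma_{jk}\,\xi_{jk}.$$
The *profile* $(\gamma_{jk})$ is fixed and positive. The $\xi_{jk}$ are independent exponential variables of mean one, so the fading is Rayleigh. Noise powers, power budgets and rate weights all equal one. For $p\in[0,1]^K$ put
$$I_k=1+\sum_{l\ne k}g_{kl}p_l,\qquad J_k=I_k+g_{kk}p_k,\qquad R(p)=\sum_k\log\frac{J_k}{I_k}.$$

### B. The WMMSE Algorithm

Eliminating the auxiliary variables from [1, Fig. 2] gives
$$p_k^{+}=\min\Big\{1,\;p_k\Big(\frac{g_{kk}}{I_kB_k}\Big)^2\Big\},\qquad B_k=\sum_jg_{jk}\pi_j,\qquad \pi_j=\frac{g_{jj}p_j}{I_jJ_j}.\tag{1}$$
We start from $p^0=(1,\dots,1)$, as in the experiments of [1], and write $p^T$ for the $T$th iterate. We call $g_{jk}\pi_j$ the *price* that receiver $j$ puts on user $k$. Note that $\pi_j\le\min(1,g_{jj}p_j/I_j^2)$. A user at full power stays there exactly when
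$$\sum_{j\ne k}g_{jk}\pi_j\le g_{kk}/J_k.\tag{2}$$
The *depth* of user $k$ is $x_k=-\log p_k$. It evolves by
$$x_k^+=\big[x_k+2\log(I_kB_k/g_{kk})\big]_+.\tag{3}$$

### C. Neural Networks

A network is a feedforward circuit with inputs $|h_{jk}|$ and arbitrary real weights and biases. Each unit works on affine combinations of the inputs and earlier units. It applies a ReLU or a binary step to one combination, or takes the product or quotient of two. Denominators must not vanish on positive inputs. The outputs $q_1,\dots,q_K$ are affine combinations clipped to $[0,1]$.

A network is **small** if either

- it has at most $2^n$ units, or
- it has only ReLU and binary units, in $D$ layers of width at most $W$ (skip connections allowed), with $D\log_2(W+1)\le2^n$.

The model includes the networks of [1], and any unfolded or graph network built from these operations.

## III. The Limits of Learning WMMSE

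The gradient descent example in [1] shows that regression returns a useless midpoint when the label depends on a hidden initialization. The remedy proposed there is to reveal or fix the initialization. We show that the same failure can occur with a fixed initialization, because WMMSE can extract effective randomness from the fading.

The analysis has four steps: **S1)** program WMMSE through the profile; **S2)** build a clock with exponentially many phases; **S3)** stretch and fold one fading variable in every phase; **S4)** let the result decide which of $n$ strongly interfering users transmits. Section IV gives the construction, and the Appendix contains all proofs.

**Lemma 1.** *Fix all inputs of a small network but one. For every output $q_k$ and level $y$, the set where $q_k>y$ is a union of at most $8^{2^n}$ intervals.*

**Lemma 2.** *For every large $n$ there are $K=\Theta(n)$, a time $T_n=\Theta(2^nn^{121})$, and a profile with $e^{-3n^{60}}\le\gamma_{jk}\le e^{2n^{60}}$. There are also a set $\mathcal U$ of $n$ "data users", one cross link with "seed" $s=\log\xi$, and disjoint events $\mathcal W_k$ for $k\in\mathcal U$, such that the following hold.*

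1. *For distinct $j,k\in\mathcal U$, we have $\gamma_{kk}=n^{1/4}$ and $\gamma_{jk}=e^{n^2}$. For $k\notin\mathcal U$, we have $\gamma_{kk}\le e^{-n^2}$.*
2. *The union of the $\mathcal W_k$ has probability $1-O(n^{-3})$. On $\mathcal W_k$, at every time $T\ge T_n$, user $k$ has power $1$ and $I_k\le2$, and every other data user has power at most $e^{-n}$.*
3. *Conditionally on all fading variables except the seed, every interval $\mathcal J$ satisfies*
$$\mathbb P(\mathcal W_k,\ s\in\mathcal J)\le\frac{22}{n}\Big(\mathbb P(s\in\mathcal J)+n^{10}\,16^{-2^n}\Big).$$

Thus, even if the seed is known to exponentially many digits, no data user is a likely winner. Write $\|\cdot\|_{\mathcal U}$ for the Euclidean norm over the data users.

**Theorem 1.** *Take the profile of Lemma 2 and run (1) from full power in exact arithmetic. The following hold uniformly in $T\ge T_n$.*

*(a) Both $\mathbb E R(p^T)$ and $\mathbb E\max_pR(p)$ equal $(\frac14+o(1))\log n$. So does the expected sum-rate of the constant policy that activates one fixed data user.*

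*(b) Every small network satisfies*
$$\mathbb E\|q-p^T\|_{\mathcal U}^2\ \ge\ 1+\tfrac12\,\mathbb E\|q\|_{\mathcal U}^2-O(1/n).\tag{4}$$
*The all-zero output has error $1+O(n^{-2})$.*

*(c) Suppose that the loss $\mathbb E\|q-p^T\|^2$ of a small network is within $1/n$ of its infimum over all weights and biases of the same architecture. Then $\mathbb ER(q)=o(1)$. This remains true if each output is rounded to the nearer of $0$ and $1$.*

**Corollary 1.** *For every large $T$ there is a profile with $K=\Theta(\log T)$ users on which every network with $\mathbb E\|q-p^T\|^2\le\frac12$ has at least $T/(\log T)^{O(1)}$ units. A network with $O(T\log^2T)$ units, including products and quotients, computes $p^T$ exactly.*

**Corollary 2.** *Take $K$ and $T\ge T_n$ as above, but let the gains be i.i.d. exponential with mean $e^{3n^{60}}$. Then every small network has $\mathbb E\|q-p^T\|^2\ge e^{-O(n^{62})}$. Hence, even under i.i.d. Rayleigh fading, no size bound that is polynomial in $K$, $\log\mathrm{SNR}$ and $\log(1/\epsilon)$ gives MSE $\epsilon$ for all $T$.*

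**Remark 1.** Part (c) assumes unlimited data and essentially perfect training. The failure is caused by the loss function, since by (a) the same architecture contains a nearly optimal policy.

**Remark 2.** The profile is adversarial, and we have not optimized its exponents. The number of iterations is fixed, as in [1, Theorem 2]. We make no claim about tolerance-based stopping, rounded arithmetic, or the unit-variance channels simulated in [1].

## IV. System Setup

Fix the scales
$$L=n^6,\qquad\rho=n^{10},\qquad\Lambda=n^{12},\qquad Q=n^{30},\qquad H=n^{60}.$$
A quantity is *negligible* if it is at most $e^{-\Omega(n^3)}$ in absolute value. It stays negligible after multiplication by $e^{O(n^2)}$. The fading is *typical* if $|\log\xi_{jk}|\le n$ for all links. This fails with probability at most $2K^2e^{-n}$.

**Gates.** Define a soft minimum and a soft maximum by
$$\bigwedge_l y_l=-\log\sum_le^{-y_l},\qquad\bigvee_ly_l=2\log\sum_le^{y_l/2}.$$
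Both are increasing, commute with adding a constant, and have a probability vector as gradient. With $O(n)$ arguments, they are within $O(\log n)$ of the minimum and the maximum. An argument that wins by a margin $L/2$ determines the value and the gradient up to a negligible error.

A *gate* is a sequence with $x_i(0)=0$ and $x_i(t+1)=[x_i(t)+\varphi_i]_+$, where the *drift*, evaluated at time $t$, is
$$\varphi_i=-2m_{i0}+\bigvee_{r\ge1}4m_{ir},\qquad m_{ir}=b_{ir}\wedge\bigwedge_{l\in\mathcal A_{ir}}(x_l+b_{irl}).\tag{5}$$
Below we list $\Theta(n)$ gates in order, with $\Theta(n)$ forms $m_{ir}$ in total. Additive constants are absorbed into the offsets $b$, and missing forms are constant.

With one exception, all offsets are at most $Q$ in absolute value, and each form reads only earlier gates and, if $r\ge1$, possibly its own gate. The exception is the second form in (6), called the *feedback form*.

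**Clock.** We use two building blocks.

- The *stretcher* $\mathrm{Str}_\kappa(y_1,\dots,y_r)$, for $1+n^{-2}\le\kappa\le n^2$, is the gate with drift $\bigvee_l4(y_l\wedge3\kappa L)-12L$.
- The *window* $\mathrm{Win}_{\alpha,\beta}(y)$, for $3\le\alpha$ and $\alpha+\frac18\le\beta\le80n$, consists of $y_1=\mathrm{Str}_\alpha(y)$, $y_2=\mathrm{Str}_{\beta/\alpha}(y_1)$, and an output gate with drift $4(y_2\wedge L)-2(y_1\wedge2L)-2L$.

The first gate is the *starter* $o$, with drift $Q$. The second has drift $Q-2\big(o\wedge\frac{Q+L}2\big)$. Apply $\mathrm{Str}_2$ to the second gate $\nu$ times, where $\nu$ is least with $\bar\ell:=2^\nu Q/L\ge2^{n+2}H^2$, and call the result $Y_0$. For $0\le j<n$ put $\alpha_j=4+\frac52(n-j)$ and
$$Y_{j+1}=\mathrm{Str}_2\big(\mathrm{Win}_{3,\,3+1/8}(Y_j),\ \mathrm{Win}_{\alpha_j,\,\alpha_j+1/8}(Y_j)\big).$$
Finally, put $T_n=100n\bar\ell$ and
$$X=\mathrm{Str}_2\big(Y_1,\dots,Y_n,\mathrm{Win}_{10n,20n}(Y_0)\big),\qquad f_1=\mathrm{Win}_{40n,50n}(Y_0),\qquad f_2=\mathrm{Win}_{70n,80n}(Y_0).$$

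**Core.** Next come $A_0,C_0,D_0,E_0,A_1,C_1,D_1,E_1$, with the following drifts:
$$A_0:\quad-\rho+\Big[4\big(X\wedge\tfrac{\rho+L}4\big)\vee4\big(20\rho\wedge(E_1+\tfrac{\rho+2L}4)\wedge(X-L)\wedge(A_0-H)\big)\Big],\tag{6}$$
$$A_1:\quad L+4(E_0\wedge20\rho)-2\big(X\wedge\tfrac{\rho+L}2\wedge(o-5\rho)\big),\tag{7}$$
$$\begin{aligned}C_i&:\quad3\rho-2(A_i\wedge\Lambda),\\ D_i&:\quad4\big((C_i-\Lambda)\wedge20\rho\big),\\ E_i&:\quad4\big((C_i-\Lambda)\wedge20\rho\big)-2(D_i\wedge100\rho)-4\rho.\end{aligned}\tag{8}$$
The *registers* $A_0$ and $A_1$ take turns falling to zero in steps of about $\rho$. The last positive value of the falling register is its depth modulo the step. The gates $C_i,D_i,E_i$ amplify this remainder and add it to the other register.

**Readout.** Put $\Psi(\alpha,\beta)=4\big(A_0\wedge\frac{\alpha+\beta}2\wedge(f_1-\rho)\big)-2\alpha$. The last gates are $n$ *detectors* $\zeta_k$, a *jammer* $\chi$, and $n$ *data gates*, indexed by $k=1,\dots,n$:
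$$\begin{aligned}\zeta_k&:\quad-2(A_0\wedge2\rho)-L+\big[\Psi(0,\tfrac{(k-1)\rho}n)\vee\Psi(\tfrac{k\rho}n,\rho)\vee4(\zeta_k\wedge L)\big],\\ \chi&:\quad\big[4(f_2\wedge L)\vee4(\chi\wedge L)\big]-2L,\\ \text{data gate }k&:\quad4(\zeta_k\wedge L)-2L.\end{aligned}\tag{9}$$

**Path Losses.** Number the non-data gates $i=1,\dots,G$ and put $\eta_i=e^{-20Qi}$. For every data gate put $\eta_i=\eta_*=e^{-20Q(G+1)}$. All gains in the following list are mean gains.

- Gate $i$ is a user with direct gain $\eta_i$. Its receiver hears each $l\in\mathcal A_{i0}$ with gain $e^{b_{i0}-b_{i0l}}$.
- Each form $m_{ir}$ with $r\ge1$ adds a user, called a *probe* of $i$. The probe's receiver hears each $l\in\mathcal A_{ir}$ with gain $e^{b_{ir}-b_{irl}}$. If $i\notin\mathcal A_{ir}$, it also hears $i$ with gain $e^{-Q}$. Writing $\omega$ for the gain from $i$ to the probe, the probe's direct gain is $\eta_ie^{2b_{ir}-b_{i0}}/\omega$.
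- The data gates are the data users. They have direct gain $S=n^{1/4}$ instead of $\eta_*$. They hear the jammer with gain $S/\eta_*$, and one another with gain $\Gamma=e^{n^2}$.
- Every remaining link has the *background* gain $e^{-3H}$.

The seed link goes from the starter to the receiver of $A_1$.

**Lemma 3.** *Under typical fading all probes stay at full power. The depths of the gate users obey (5), with each offset changed by at most $3n$ and with an error added to each drift. The errors, and their first partial derivatives in the depths and in $s$, are negligible.*

*For the jammer and the data gates this holds as long as $\chi=0$. At all times, the jammer's drift is at least its value in (9), with the changed offsets, minus a negligible amount. The seed changes only one offset, replacing $o-5\rho$ by $o-5\rho-s$ in (7).*

A sequence $y$ has a *pulse with edge $w$* on an integer interval $[a,b]$ if:

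- $y(a)=y(b)=0<y(b-1)$;
- $y$ is first nondecreasing and then nonincreasing on $[a,b]$;
- $y(t)\ge\min(t-a,b-t)-w$ on $[a,b]$.

The *ideal clock* consists of the clock gates with their changed offsets but without errors. It does not depend on $s$.

**Lemma 4.** *Under typical fading there are times $0=t_0<\dots<t_M<t_{M+1}=\infty$, with $M\ge2^{n+1}$ even, such that the ideal clock has the following properties.*

1. *On phase $k$, meaning $[t_k,t_{k+1}]$, the gate $X$ vanishes if $k$ is even and has a pulse with edge $n^{10}$ if $k$ is odd.*
2. *The phase lengths $\lambda_k$ satisfy $\lambda_k\ge H^2$ and $\lambda_{k-1}=O(n\lambda_k)$.*
3. *In units of $n\bar\ell$ and up to $o(1)$, the last pulse of $X$ is $[10,50]$. The gates $f_1$ and $f_2$ vanish outside single pulses $[40,60]$ and $[70,90]$, which have edge $O(1)$.*

*Up to time $T_n$ the true clock is within a negligible distance of the ideal one. Afterwards all its gates except the starter vanish.*

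**Lemma 5.** *Under typical fading, $A_0$ has a last positive value $u\le\rho+O(n)$. It is attained at a time between $49n\bar\ell$ and $51n\bar\ell$, and all readout gates vanish up to that time. Fix typical values of all fading variables except the seed. Then for all intervals $\mathcal J\subset[-n,n]$ and $\Delta\subset\mathbb R$,*
$$\big|\{s\in\mathcal J:u(s)\in\Delta\}\big|\le22\,\frac{|\Delta|}\rho\,\big(|\mathcal J|+\rho\,4^{-M}\big).\tag{10}$$

## V. Perspectives and Future Work

A monotone power control algorithm with nearly optimal, nearly binary outputs can still be impossible to compress. Any theorem that explains the success of small networks in [1] must therefore use more than Rayleigh fading and the form of the iteration. Three questions remain.

1. Does a similar lower bound hold for profiles generated by planar geometry, or for a dynamic range that is polynomial in $K$ on a linear scale?
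2. Under a complexity assumption, does it persist when WMMSE is run in floating-point arithmetic?
3. Which natural conditions on the profile exclude transient chaos and guarantee a network much smaller than $T$?

## Appendix: Proofs

### Proof of Lemma 1

Let $N=2^n$. Fix one of the at most $2^N$ on/off patterns of the ReLU and binary units. All values are then rational functions of the free input. They have a common denominator, and each product or quotient at most doubles the degrees, so all degrees are at most $2^N$.

The set where this pattern occurs and $q_k>y$ is determined by the signs of at most $N+2$ such polynomials. It therefore has at most $(N+2)2^N+1$ components. Summing over the patterns gives at most $8^N$ intervals.

In a layered ReLU and binary network, each layer cuts every current interval into at most $W+1$ intervals. Before clipping, the output is thus affine on each of at most $(W+1)^D\le2^N$ intervals. ∎

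### Proof of Lemma 3

Only background links carry a probe's signal to other receivers. For a probe, the left side of (2) is therefore at most $Ke^{n-3H}$, while the right side is at least $e^{-2H-O(nQ)}$. So probes stay at full power.

First set all $\xi$ to one. Keep only the designed interference, except the links of gain $e^{-Q}$, and keep only the prices that a gate's own probes put on it. For a probe, replace $J$ by $I$. Then $I_i=e^{b_{i0}-m_{i0}}$, and probe $r$ has $I=e^{b_{ir}-m_{ir}}$. Its price on $i$ is
$$\omega\cdot\frac{\eta_ie^{2b_{ir}-b_{i0}}}{\omega}\cdot e^{2m_{ir}-2b_{ir}}=\eta_ie^{2m_{ir}-b_{i0}}.$$
Substituting into (3) gives exactly (5).

Fading on an interfering link subtracts $\log\xi$ from the corresponding offset. The fading factors of the two direct links, and of the link from $i$ to its probe, shift all offsets of that probe's form by at most $3n/2$.

We now bound what was dropped. Since $I\ge1$, the dropped interference and the probes' direct gains cause negligible relative errors. Every gate has a non-feedback probe, so its retained price is at least $\eta_ie^{-4Q}$. The dropped prices are as follows.

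- The gate's own receiver contributes at most $\eta_i^2e^{2n}$.
- Later gates and their non-feedback probes have direct gains at most $\eta_ie^{-15Q+n}$ and hear $i$ with gain at most $e^{2Q+n}$. Together they contribute at most $\eta_ie^{-12Q}$.
- The feedback probe has direct gain at most $e^{-H+O(Q)}$. Its price on $X$ and on $E_1$ is at most $e^{-H+O(Q)}$.
- Background links contribute at most $Ke^{n-3H}$.

As $\eta_i\ge e^{-O(nQ)}$, all of these are negligible relative to the retained price.

While $\chi=0$, the jammer dominates the interference at each data receiver. Hence $g_{kk}/I_k$ equals $\eta_*$ times a ratio of two fading variables, up to a negligible relative error. This adds one more offset shift of size at most $n/2$. Also $\pi_k\le\eta_*^2e^{3n}$. So the data receivers put total price at most $\eta_*^2e^{O(n^2)}$ on a data user and $\eta_*e^{O(n)}$ on the jammer. Both are relatively negligible. If $\chi>0$, the extra price on the jammer only increases its drift.

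Each relative error above is a sum of polynomially many negligible terms. Each term is a product or quotient of boundedly many gains, powers and positive sums of such expressions, so its logarithmic derivatives are bounded. The partial derivatives of the errors are therefore negligible too. ∎

### Proof of Lemma 4

*Stretchers.* Suppose one input has a pulse $[a,a+\ell]$ with $\ell\ge n^{20}$ and edge $w\le n^{10}$. Suppose no other input pulse interferes before the output returns to zero.

The drift is an increasing function of this input, so the output is unimodal. The drift equals $-12L+O(n)$ when the input is zero, and is negative when the input is at most $2L$. It equals $12L(\kappa-1)+O(n)\ge n^4$ when the input is at least $4\kappa L$. The last case holds except in the first and last $w'=w+4\kappa L$ steps of the pulse.

At time $a+\ell$ the output is therefore $12L(\kappa-1)\ell+O(n\ell+\kappa Lw')$. It then falls by $12L+O(n)$ per step. So it has a pulse starting at $a$, of length $\kappa\ell(1+O(n^{-5}))$, with edge $w'+O(1)$. It becomes positive only after the input has exceeded $2L$.

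*Windows.* Let the pulses of $y_1$ and $y_2$ end at $b_1<b_2$. For $t\le b_1-2$, either $y_2(t)=0$ or $y_1(t)\ge2L$. This follows from the last sentence above, unimodality, and $y_1(b_1-2)\ge11L$. The output drift is then at most $-2L+O(n)$.

For $b_1\le t\le b_2-2$ the drift is $2L+O(n)$, and for $t\ge b_2$ it is $-2L+O(n)$. At the two remaining times it is $O(L)$. Thus an input pulse $[a,a+\ell]$ gives an output pulse with edge $O(1)$, starting at $a+\alpha\ell$ and of length $2(\beta-\alpha)\ell$. Both values are correct up to $O(\ell n^{-4})$.

*Levels.* The second gate jumps to $Q+O(n)$ and then falls by $L+O(n)$ per step. Hence $Y_0$ has a single pulse, starting at $0$, of length $\bar\ell(1+O(n^{-4}))$ and with edge $O(nL)$.

Give a pulse $[a,a+\ell]$ of $Y_j$ the *territory* $[a,a+5(n-j+1)\ell]$. This pulse produces two pulses of $Y_{j+1}$, of length $\ell/2$, starting at $a+3\ell$ and $a+\alpha_j\ell$. Again the errors are $O(\ell n^{-4})$. Up to $O(\ell n^{-3})$, the two children have territories
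$$a+\ell\,\big[3,\ 3+\tfrac52(n-j)\big]\qquad\text{and}\qquad a+\ell\,\big[4+\tfrac52(n-j),\ 4+5(n-j)\big].$$
These are disjoint and lie inside the parent's territory, as do all the auxiliary pulses. By induction the non-interference assumption always holds, and all edges are $O(nL)$. So $Y_j$ has $2^j$ pulses of length $(1+o(1))2^{-j}\bar\ell\ge3H^2$.

In $X$, a pulse $[a,a+\ell]$ of level $j\ge1$ is stretched to length $(2+o(1))\ell$. The next pulse starts no earlier than $a+(3-o(1))\ell$. The preceding gap lies inside the parent's territory, so it has length $O(n\ell)$. The extra window adds the last pulse, after the territory of $Y_0$.

Thus $X$ has $2^{n+1}-1$ pulses, and claims 1 and 2 follow. The window formula gives claim 3.

*The true clock.* Each clock drift reads only earlier gates, and its gradient has $\ell_1$-norm at most $6$. Up to time $T_n$, errors are therefore amplified by at most $(7T_n)^{O(n)}=e^{O(n^2)}$. At time $T_n$, every clock gate other than the starter has negligible depth and drift at most $-L/2$. These gates are zero from the next step on. ∎

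### Proof of Lemma 5

**Step 1: one phase.** Call $A_i$ *released* in phase $k$ if $i\equiv k\pmod2$. At distance at least $Q$ from the phase boundaries, $X$ is negligible in even phases and exceeds $30\rho$ in odd ones. For $t\ge1$ and $E_0,E_1\le10\rho$, equations (6) and (7) give the following.

- If $E_{1-i}=0$, the drift of $A_i$ is $-\rho+O(n)$ when it is released. Otherwise it lies between $L-O(n)$ and $2L+O(n)$.
- If $A_i$ is not released and $A_i\ge2H$, its drift is $4E_{1-i}$ plus a constant, with negligible error in value and gradient.
- Within $Q$ of a phase boundary, both drifts are $O(\rho)$.

We claim that for $1\le k\le M$, with $i=k\bmod2$ and $j=1-i$, the state at time $t_k-Q$ satisfies
$$\tfrac12L\lambda_{k-1}\le A_i\le3L\lambda_{k-1},\qquad C_i=D_i=E_i=A_j=E_j=0,\qquad H\le C_j,D_j\le100\rho\lambda_{k-1}.\tag{11}$$
Assume this for $k$. Until $t_k+Q$ the registers change by only $O(\rho Q)=o(H)$. Then $A_i$ falls for $\Theta(\lambda_{k-1}/n^4)=o(\lambda_k)$ steps. We call the last time at which it is positive its *arrival*. Long before the arrival, $A_j$ exceeds $2H$.

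On side $j$, the gate $C_j$ loses at most $O(\Lambda Q)=o(H)$ before $A_j$ passes $\Lambda$. It then falls at rate at least $\Lambda$, and reaches zero in $O(\lambda_{k-1}/n^2)=o(\lambda_k)$ steps. The gate $D_j$ increases while $C_j\ge\Lambda+\rho/2$. It returns to zero within $o(\lambda_k)$ further steps.

At every time, therefore, either $D_j\ge H$ or $C_j\le\Lambda+\rho/2$. In both cases $E_j$ has negative drift, so it stays zero.

On side $i$, the drift of $C_i$ becomes positive when $A_i$ drops below $\frac32\rho+O(n)$. Let $r\in\{1,2\}$ be the number of times at which this drift is positive and $A_i>0$. After the arrival, $C_i$ grows by $3\rho+O(n)$ per step.

Shift time so that $0$ is the first time at which $D_i$ has positive drift. Write $C_i(0)=\Lambda+\rho y$, so that $-o(1)\le y\le3+o(1)$. Before time $0$, the drift of $E_i$ is at most $-4\rho+O(n)$. In units of $\rho$ and up to additive $o(1)$, equations (8) give
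$$D_i(1)=4y,\qquad D_i(2)=8y+12,\qquad D_i(3)=12y+36,\qquad D_i(4)=16y+72,$$
$$\begin{aligned}E_i(1)&=[4y-4]_+,&E_i(2)&=E_i(1)+8-4y\ \ge4,\\ E_i(3)&=[E_i(2)-12y-4]_+,\qquad&E_i(4)&=[E_i(3)-20y-40]_+=0.\end{aligned}\tag{12}$$
From time $4$ on, the drift of $E_i$ is at most $(80-144-4+o(1))\rho<0$. So $E_i$ makes one excursion, of height below $10\rho$. This adds $4\sum_{t=1}^3E_i(t)=O(\rho)$ to $A_j$. Meanwhile $C_i$ and $D_i$ keep growing. This proves (11) for $k+1$.

In phase $0$ we have $A_0\equiv0$, so side $0$ behaves as it does after an arrival. The starter gives $A_1(1)=10\rho+L+O(n)$. Hence $C_1$ is zero again at time $2$, while $D_1$ and $E_1$ stay zero. This proves (11) for $k=1$.

The last phase releases $A_0$ forever. Its arrival occurs at time $(50+o(1))n\bar\ell$, and $u\le\rho+O(n)$.

A detector at depth zero has drift at most $-L+O(n)$ whenever $f_1$ is negligible or $A_0\ge\rho-O(n)$. One of these conditions holds at every time before the last arrival. So the detectors vanish up to that arrival, and by (9) so do the data gates and the jammer.

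**Step 2: derivatives.** All depths are Lipschitz in $s$. For almost every $s$ they are differentiable, and a depth that equals zero has derivative zero. Primes denote $d/ds$, and we consider only times up to the last arrival.

Let $\mu(t)$ be the maximum of $1$ and of all values $|A_0'|,|A_1'|$ up to time $t$. Let $\bar\mu(t)$ be the corresponding maximum over all gates. Apart from the registers and the vanishing readout gates, each gate reads only earlier gates. As in the proof of Lemma 4, this gives
$$\bar\mu\le e^{O(n^2)}(\mu+\varepsilon\bar\mu)$$
with $\varepsilon$ negligible. Hence $\bar\mu\le e^{O(n^2)}\mu$.

Write $\simeq$ for equality up to a negligible multiple of $\mu(t)$. The derivatives of all drift errors are $\simeq0$. So are the derivatives of all clock gates, since they read no register. For $t\ge1$, the direct dependence of (7) on $s$ is negligible as well.

Put $z_k=A_{k\bmod2}(t_k+Q)$. The first step gives $A_1'(1)\simeq2$. In phase $0$ we have $A_0'=0$, and so $E_0'\simeq0$. Therefore $z_1'\simeq2$.

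In phase $k$ we have $A_i'\simeq z_k'$ up to the arrival. After it, $C_i'\simeq c:=-2rz_k'$. The calculation (12) takes place where every soft minimum has a clear winner, so we may differentiate it. The result is
$$\sum_{t=1}^3E_i'(t)\simeq\begin{cases}4c,&E_i(1)>0\quad(\text{which forces }E_i(3)=0),\\-4c,&E_i(1)=0,\ E_i(3)=0,\\-20c,&E_i(1)=0,\ E_i(3)>0.\end{cases}$$

The other register has $A_j'=0$ at time $t_k-Q$, and $A_j'\simeq0$ until the excursion. For $j=0$ we must also account for the term $A_0-H$ in (6). It has a non-negligible gradient only while $A_0-H=\rho/4+O(L)$. This lasts $O(1)$ steps, occurs before the excursion, and multiplies $A_0'$ by $O(1)$.

The excursion adds $4\sum_tE_i'(t)$ to $A_j'$. After that, $A_j'$ is constant up to $\simeq$ until its own arrival. Thus $z_{k+1}'\simeq\vartheta_kz_k'$, where $\vartheta_k$ is an integer with $32\le|\vartheta_k|\le320$.

The partial sums of the excursion obey the same upper bound. Induction on time therefore gives $\mu(t)\le400|z_k'|$ for $t\le t_{k+1}+Q$. All the ignored terms are thus negligible relative to $z_k'$, and
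$$z_{k+1}'=\vartheta_k\,(1+\text{negligible})\,z_k'.\tag{13}$$
The integer $\vartheta_k$ is determined by the *pattern* of phase $k$. This consists of the arrival time, the times at which $C_i$ and $D_i$ become positive, and whether $E_i(1)$ and $E_i(3)$ vanish.

**Step 3: counting.** We construct partitions $\mathcal P_k$ of $\mathcal J$ into intervals on which $\vartheta_1,\dots,\vartheta_{k-1}$ are constant. For $P\in\mathcal P_k$ put $\sigma_P=2\prod_{l<k}|\vartheta_l|$. Since $M=e^{O(n)}$, equation (13) shows that $z_k$ is monotone on $P$, with $\sigma_P/2\le|z_k'|\le2\sigma_P$. We start from $\mathcal P_1=\{\mathcal J\}$.

Cut $P$ into at most $1+4\sigma_P|P|/\rho$ subintervals, on each of which $z_k$ varies by at most $\rho/2$. Consider one such subinterval.

Each of the three times in the pattern is the first time at which a certain quantity crosses a threshold. At the earliest such time over the subinterval, Step 2 shows that this quantity is strictly monotone in $s$.

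- For the arrival and for the start of $C_i$, the relevant depth $A_i$ varies over the subinterval by at most $0.51\rho$, and moves by $\rho+O(n)$ per step.
- For the start of $D_i$, the relevant depth $C_i$ varies by at most $2.01\rho$, and moves by $3\rho+O(n)$ per step.

So each of these times takes at most two values and contributes at most one cut.

Now fix the start time of $D_i$. The quantity whose positive part is $E_i(1)$ has derivative $\simeq4c$. Where $E_i(1)=0$, the corresponding quantity for $E_i(3)$ has derivative $\simeq-16c$. Both are strictly monotone, and they give at most two cuts for each of the two start times.

Hence the pattern is constant on each of at most $8$ pieces of the subinterval. These pieces form $\mathcal P_{k+1}$.

Put $V_k=\sum_{P\in\mathcal P_k}1/\sigma_P$. Then $V_1=\frac12$, and
$$V_{k+1}\le\sum_{P\in\mathcal P_k}\frac{8\,(1+4\sigma_P|P|/\rho)}{32\,\sigma_P}=\frac{V_k}4+\frac{|\mathcal J|}\rho.$$
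It follows that $V_M\le4^{1-M}+\frac43|\mathcal J|/\rho$.

Finally, cut each $P\in\mathcal P_M$ into subintervals as before. Each splits into at most two intervals with constant arrival time. On each of these, $u$ is monotone with $|u'|\ge\sigma_P/2$. The left side of (10) is therefore at most
$$\sum_{P\in\mathcal P_M}\Big(1+\frac{4\sigma_P|P|}\rho\Big)\frac{4|\Delta|}{\sigma_P}=4|\Delta|\Big(V_M+\frac{4|\mathcal J|}\rho\Big)\le22\,\frac{|\Delta|}\rho\big(|\mathcal J|+\rho4^{-M}\big).\qquad∎$$

### Proof of Lemma 2

The bounds on $K$, $T_n$ and the profile, together with claim 1, follow from the construction. Let $\mathcal W_k$ be the event that the fading is typical and
$$\frac{(k-1)\rho}n+2L\le u\le\frac{k\rho}n-2L.$$

The seed has density $\exp(s-e^s)$. This density is at most one, and its superlevel sets are intervals. Apply (10) to the intersection of $\mathcal J\cap[-n,n]$ with each superlevel set, and integrate over the level. Conditionally on the other fading variables, this gives
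$$\mathbb P(\text{typical},\ u\in\Delta,\ s\in\mathcal J)\le22\,\frac{|\Delta|}\rho\big(\mathbb P(s\in\mathcal J)+\rho4^{-M}\big).$$
Since $4^{-M}\le16^{-2^n}$, claim 3 follows.

Under typical fading, the events $\mathcal W_k$ miss only $n+1$ intervals of values of $u$, each of length at most $4L$. These have total probability $O(nL/\rho)=O(n^{-3})$. It remains to describe the dynamics on $\mathcal W_k$.

*Detectors.* At the last arrival $f_1\ge3\rho$, so
$$-2(u\wedge2\rho)+\Psi(\alpha,\beta)=2\min(u-\alpha,\ \beta-u)+O(n).$$
Detector $k$ has negative drift at that time, while every other detector has drift at least $3L-O(n)$.

Afterwards $A_0=0$. A detector at depth zero then has drift at most $-L+O(n)$. A detector at depth at least $L$ has drift at least $3L-O(n)$. So $\zeta_k$ stays zero forever, and the other detectors stay above $L$.

*Data users.* While $\chi=0$, data user $k$ stays at full power. The other data users, which we call losers, gain depth at rate at least $L$. The jammer stays at zero until the pulse of $f_2$ begins, and by then every loser has depth at least $H^2$.

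Within $2L$ steps of that time, $f_2\ge L$. From then on the jammer's drift is at least $L$, at first because of $f_2$ and later because of its own depth. So $\chi\ge H$ within $2H$ steps of the start of the pulse.

Throughout, a loser's own probe guarantees a drift of at least $-O(nQ)$. The losers therefore keep depth at least $H$ during these $2H$ steps.

While the losers have depth at least $H$, the left side of (2) for user $k$ is at most $\eta_*e^{-L+O(n)}$. The right side is at least $\eta_*e^{-O(n)}$, whatever the jammer's power. So user $k$ stays at full power.

Once $\chi\ge H$, we have $I_k\le2$ and $\pi_k\ge e^{-O(n)}$. The price from receiver $k$ then gives each loser a drift of at least $2\log\Gamma-O(n)>0$. This state is reached before $T_n$ and persists forever. ∎

### Proof of Theorem 1

*(b)* Condition on all fading variables except the seed. By Lemma 1, the set $\{q_k>y\}$ is a union of at most $8^{2^n}$ disjoint intervals of seeds. Apply Lemma 2(3) to each of them, integrate over $y\in[0,1]$, and remove the conditioning. We obtain
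$$\mathbb E\big[q_k1_{\mathcal W_k}\big]\le\frac{22}n\big(\mathbb Eq_k+n^{10}2^{-2^n}\big).$$

Put $v^2=\mathbb E\|q\|_{\mathcal U}^2$, so that $\sum_{k\in\mathcal U}\mathbb Eq_k\le\sqrt n\,v$. By Cauchy–Schwarz, the complement of $\bigcup_k\mathcal W_k$ contributes at most $v\sqrt{n\cdot O(n^{-3})}$ to $\mathbb E\langle q,p^T\rangle_{\mathcal U}$. Hence
$$\mathbb E\langle q,p^T\rangle_{\mathcal U}\le\frac{23v}{\sqrt n}+O(ne^{-n}),\qquad\mathbb E\|p^T\|_{\mathcal U}^2=1+O(n^{-2}).$$
Expanding the square and using $46v/\sqrt n\le v^2/2+O(1/n)$ proves (4).

*(a)* Let $\xi^*=\max_{k\in\mathcal U}\xi_{kk}$. Then $\mathbb E\xi^*\le1+\log n$ and $\mathbb E(\xi^*)^2=O(\log^2n)$.

Under typical fading, the non-data users have total rate $o(1)$. For any power vector $q$, every data user except one of largest power has SINR at most $Se^{2n}/\Gamma$. Atypical fading contributes $o(1)$ to the expected sum-rate, by Cauchy–Schwarz and $R\le\sum_kg_{kk}$. So every policy satisfies
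$$\mathbb ER(q)\le\mathbb E\log\Big(1+S\xi^*\max_{k\in\mathcal U}q_k\Big)+o(1).\tag{14}$$
By Jensen's inequality, the optimum is at most $(\frac14+o(1))\log n$.

The constant policy has expected rate $\mathbb E\log(1+S\xi)=(\frac14+o(1))\log n$.

For WMMSE, Lemma 2(3) gives $\mathbb P(\mathcal W_k,\ \xi_{kk}\le1/\log n)\le23/(n\log n)$, because $\xi_{kk}$ is not the seed variable. Sum this over $k$. With probability $1-o(1)$, the winner has rate at least $\log\big(S/(2\log n)\big)$, which proves (a).

*(c)* Setting the output weights and biases of the data users to zero preserves the architecture and all other outputs. Near-optimality therefore implies $\mathbb E\|q-p^T\|_{\mathcal U}^2\le1+O(1/n)$. By (4), $v^2=O(1/n)$. Then (14) and Cauchy–Schwarz give
$$\mathbb ER(q)\le S\,v\sqrt{\mathbb E(\xi^*)^2}+o(1)=O\big(n^{-1/4}\log n\big)+o(1)=o(1).$$
Rounding increases each output by a factor of at most two, so the same bound applies to the rounded outputs. ∎

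### Proof of Corollaries 1 and 2

For Corollary 1, take the largest $n$ with $T_n\le T$. Then $K=\Theta(\log T)$ and $2^n\ge T/(\log T)^{O(1)}$, so (4) gives the lower bound. One iteration of (1) takes $O(K^2)$ product, quotient and ReLU units, which gives the upper bound.

For Corollary 2, consider the set of gain matrices that are typical for the designed profile. By (4), this set contributes at least $\frac12$ to the MSE under that profile. On this set every gain is at most $e^{3H}$. The density of each gain is thus at least $e^{-3H-1}$ under the i.i.d. law, and at most $e^{3H}$ under the designed one. The MSE under the i.i.d. law is therefore at least $\frac12e^{-7HK^2}=e^{-O(n^{62})}$. ∎
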